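\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,setspace,hyperref}

\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\Cc}{\mathbb C}
\newcommand{\V}{\mathcal V}\newcommand{\Ll}{\mathcal L}
\newcommand{\one}{\mathbf 1}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{Two-Way Fixed-Effects Quantile Models for Matched Data:\\ What Short Spells Identify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what matched data reveal about a quantile model with worker and firm effects when each worker is observed for a fixed number of periods. The effects are arbitrary functions of the quantile level. We give a necessary and sufficient condition for a linear functional of the firm effects and slopes to be identified. A weighted average over quantiles of the pay gap between two firms is identified if and only if the weight is a polynomial of degree less than $\kappa$, where $\kappa$ is the largest integer such that the firms are connected by matches lasting at least $\kappa$ periods. The model does not identify effects at a single quantile. In a short panel with individual and time effects and discrete regressors, it identifies no linear functional beyond those of least squares. The negative results hold with smooth positive densities and rest on an exact construction of observationally equivalent populations. Every identified functional has an exactly unbiased estimator, and leave-out methods give inference and variance components on networks of bounded degree.
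\end{abstract}

\onehalfspacing

\section{Introduction}\label{sec:intro}

Matched employer--employee data are usually analysed with the additive model of \citet{akm}. Two facts make that model usable even though workers are followed for only a few years and most firms have few movers. The difference between two firm effects is identified exactly when a chain of movers links the firms \citep{ack}. Least-squares estimates of such differences are unbiased, so their noise can be removed from variance decompositions \citep{andrews,kss}. Both facts concern means. They do not tell us whether a high-wage firm lifts the bottom of a worker's wage distribution as much as the top.

\citet{cgww} raise this question and study quantile regression with two sets of unrestricted effects. They obtain the limit law and the bias of the slope estimator in a complete panel whose dimensions grow at the same rate, and they leave matched data open. Their theory, like that for one set of effects \citep{koenker,kato,chiangwu,ahw}, needs the number of observations per effect to diverge. In matched data this number stays small, so the first question is what is identified at all.

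Point identification with few periods has been obtained by restricting the heterogeneity. The individual effect is a location shift in \citet{canay}, a finite-dimensional latent variable in \citet{ab}, and a discrete type in \citet{blm}. \citet{rosen} and \citet{khantamer} derive identified sets from restrictions at a given quantile level, and the latter also study a scalar effect common to several levels. These results do not cover the model in which additivity holds at every level while each effect is an arbitrary function of the level. That model imposes a continuum of restrictions, and it is not evident whether they determine the coefficient curves, only their means, or something in between.

This paper answers the question for every linear functional of the curves and every finite set of employment histories. The answer is a quantile counterpart of the connected-set theorem. Keep only the matches that last more than $r$ periods. A contrast of firm effects and slopes, integrated over quantile levels $u$ against $u^r$, is identified exactly when linear fixed-effects regression on those matches identifies that contrast. Sums of such terms are the only identified linear functionals (Theorem~\ref{thm:main}).

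Thus spells of two periods identify a firm's effect on wage dispersion, and spells of three periods identify its effect on skewness. No finite spell length identifies its effect at the median or any other single quantile. A long spell at one firm does not make up for a short spell at the other. When the second set of effects are time effects, every match lasts one period, and the only identified linear functionals are those of mean regression. On any sequence of networks with bounded panel length, the variance of firm effects at a given quantile has no uniformly consistent estimator (Theorem~\ref{thm:lower}).

The sufficiency half of Theorem~\ref{thm:main} is elementary. It uses the classical fact that polynomial averages of a quantile function, or L-moments, are expectations of linear combinations of order statistics \citep{landwehr,hosking}. The same beta weights appear in the exact score formulas of \citet{chiangwu} and \citet{ahw}, and \citet{clt} study weighted averages of quantiles in cross sections. Here this fact turns the quantile model into an exactly linear two-way model, to which the leave-out methods of \citet{kss} apply (Theorem~\ref{thm:estimation}).

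The main contribution is the converse. It is not enough to rule out unbiased estimators, since a parameter can also be identified through moment conditions that depend on it nonlinearly \citep{bonhomme}, or through inequalities. We construct two populations with smooth positive densities, different values of the target, and exactly the same distribution of the data. The last step is a convex-hull argument of the kind that \citet{chamberlain} uses for binary outcomes. The new work is to reduce continuous outcomes to a finite-dimensional family that preserves additivity of quantiles, and to control every polynomial moment condition in that family.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the identification theorem and its consequences, and Section~\ref{sec:inference} treats estimation on a single large network. Appendix~\ref{app:main} proves the theorem, using an algebraic result established in Appendix~\ref{app:aux}. Appendices~\ref{app:lower} and~\ref{app:estimation} contain the remaining proofs.

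\subsection*{Notation}

For a vector $a$, $a'$ is its transpose and $\norm a$ its Euclidean norm, and $\one$ is a vector of ones. For a matrix $A$, $A^+$ is the Moore--Penrose inverse. We write $C_c^\infty(I)$ for the smooth functions with compact support in an open interval $I$, and $\Rightarrow$ for convergence in distribution. The only polynomial of degree less than zero is the zero polynomial.

\section{Model, target, and assumptions}\label{sec:model}

\subsection{Model and target}

There are $J$ firms. A worker's \emph{history} $h$ is a finite list of matches with distinct firms. Match $e$ has a firm $j_e$, a regressor $x_e\in\R^p$ and a length $m_e\ge1$, and it produces outcomes $y_{e1},\ldots,y_{em_e}$. These have the quantile function
\begin{equation}\label{eq:model}
Q_e(u)=\alpha(u)+\gamma_{j_e}(u)+x_e'\beta(u)=\alpha(u)+d_e'\theta(u),\qquad 0<u<1.
\end{equation}
Here $\alpha$ is the worker's own curve, $\theta=(\gamma_1,\ldots,\gamma_J,\beta')'$ is common to all workers, and $d_e$ stacks the indicator vector of firm $j_e$ and $x_e$.

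The word ``firm'' is only a label. If the firms are periods and all lengths are one, \eqref{eq:model} is the specification of \citet{cgww} imposed at every level. Employer indicators can then be put in $x_e$, which gives worker, firm and time effects together. If there are two firms, read as treated and untreated, \eqref{eq:model} is the one-way panel model with a binary regressor.

The target is a linear functional
\[
\theta[w]=\int_{(0,1)}\theta(u)'\,w(du),
\]
where $w$ is a vector of $J+p$ finite signed measures. Examples are a slope at one quantile, the pay gap between two firms at the ninth decile minus that at the first, and an average gap over the lower tail.

\subsection{Assumptions}

\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*]
\item \textbf{Additive quantile functions.} Given a worker's history and curve $\alpha$, the outcomes are independent, and those of match $e$ have quantile function \eqref{eq:model}.

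\item \textbf{Observables.} Histories belong to a finite set $\mathcal H$. Among workers with history $h$, the curve $\alpha$ has an unrestricted law $\Pi_h$. For each $h\in\mathcal H$, the joint law of a worker's outcomes given $h$ is observed and has finite means.
\end{enumerate}

Because $\Pi_h$ depends freely on $h$, workers may sort into firms and regressor values in any way. Finiteness of $\mathcal H$ means that the panel length is bounded and the regressors take finitely many values. In particular, $\mathcal H$ may be the set of histories in any given data set, with whatever regressor values occur there. Identification then asks what could be learnt from infinitely many workers of each kind.

A \emph{structure} consists of $\theta$ and the laws $\Pi_h$. We consider structures for which $\theta[w]$ is defined. The target is \emph{identified} in a class of structures if any two members with the same observables give it the same value.

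A structure is \emph{regular} if $\theta$ is $C^\infty$ on $[0,1]$, each $\Pi_h$ has finite support, and every $Q_e$ is $C^\infty$ on $[0,1]$ with a positive derivative. Its outcomes are bounded and have smooth densities that are bounded away from zero on their supports. The usual density conditions of quantile regression therefore hold at every level, uniformly over workers.

\section{Main identification result}\label{sec:main}

For $r=0,1,\ldots$, define
\[
\V_r=\operatorname{span}\{d_e-d_{e'}:\ e,e'\text{ belong to the same }h\in\mathcal H,\ m_e>r,\ m_{e'}>r\}.
\]
This is the space of contrasts that a linear regression with worker effects identifies from the matches longer than $r$. The spaces decrease with $r$ and are eventually $\{0\}$.

\begin{theorem}\label{thm:main}
Under A1 and A2, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\theta[w]$ is identified in the class of all structures.
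\item $\theta[w]$ is identified in the class of regular structures.
\item $w(du)=\sum_{r\ge0}c_ru^r\,du$ with $c_r\in\V_r$ for every $r$.
\end{enumerate}
\end{theorem}

That (c) implies (a) takes one line. The maximum of $r+1$ independent draws with quantile function $Q$ has mean $(r+1)\int_0^1Q(u)u^r\,du$. Hence, for two matches of the same worker that are longer than $r$,
\begin{equation}\label{eq:moment}
\E\Bigl[\max_{t\le r+1}y_{et}-\max_{t\le r+1}y_{e't}\Bigm|h\Bigr]
=(r+1)\int_0^1(d_e-d_{e'})'\theta(u)\,u^r\,du .
\end{equation}

The proof that (b) implies (c), in Appendix~\ref{app:main}, has four steps. First, a failure of (c) supplies a degree $r$ and a direction $\xi\perp\V_r$. We place $r$ small bumps on $\theta$ in this direction and slide them so that the target changes while the first $r-1$ power sums of their locations stay fixed. Second, we encode distribution functions as finite strings of parameters, and choose firm curves for which a large family of strings satisfies \eqref{eq:model}. The law of a worker's outcomes is a polynomial in these strings. Third, we show that sliding the bumps does not change the set of polynomials of the relevant degrees that vanish on the family. Fourth, the moment vectors before and after the slide therefore have the same affine hull. For a small slide their convex hulls meet, and a common point gives the two populations.

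To see what the condition says, consider first the model without regressors. Join two firms if some history has at least $k$ periods at each. For distinct firms $j$ and $j'$, let $\kappa(j,j')$ be the largest $k$ for which they are connected in this graph, and zero if they never are. Then $\V_r$ consists of the vectors that sum to zero on each component of the graph for $k=r+1$, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Firm pay premiums]\label{cor:firms}
Without regressors, $\int(\gamma_j-\gamma_{j'})\,d\nu$ is identified if and only if the signed measure $\nu$ has a polynomial density of degree less than $\kappa(j,j')$.
\end{corollary}

For example, take two firms and six periods. Movers with three periods at each firm identify the difference in mean, in L-scale and in the third L-moment. Movers with five periods at one firm and one at the other identify only the difference in mean. In a one-way panel with $T$ periods and a binary regressor in which every treatment path occurs, the identified weights are exactly the polynomials of degree less than $\lfloor T/2\rfloor$.

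Next, consider individual and time effects. All lengths are one, so $\V_1=\{0\}$.

\begin{corollary}[Short two-way panels]\label{cor:panel}
Let $y_{it}$ have quantile function $\alpha_i(u)+\gamma_t(u)+x_{it}'\beta(u)$, with $T$ fixed and regressors of finite support. The only identified linear functionals are $c'\int_0^1\theta(u)\,du$ with $c\in\V_0$. These are the estimable coefficients of linear two-way fixed-effects regression.
\end{corollary}

So neither $\beta(\tau)$ nor any non-zero linear measure of how $\beta$ varies across quantiles is identified. There is no conflict with \citet{cgww}, who let $T$ diverge and take each individual's errors to be identically distributed over time.

\begin{remark}[The failures are dense]
Take any regular structure, with quantile functions $Q_e^*$. Take also the two structures of Appendix~\ref{app:main} that have the same observables and different values of $c'\theta(\tau)$. Draw the $Q_e$ from either one, independently of the $Q_e^*$, and form
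\[
Q_e^*\Bigl(\frac{u-\eta\sigma(u)}{1-\eta}\Bigr)+\eta\,Q_e(\sigma(u)).
\]
Here $\sigma$ rises linearly from $0$ to $1$ on $[\tau-\eta\tau,\tau+\eta(1-\tau)]$ and is constant on each side. These piecewise smooth functions again satisfy \eqref{eq:model}. With probability $\eta$, an outcome equals $Q_e^*(\tau)$ plus $\eta$ times a draw from $Q_e$. Otherwise it involves $Q_e$ only through $Q_e(0)$ and $Q_e(1)$, which are the same constants in both structures. The two new structures therefore have the same observables and different values of $c'\theta(\tau)$. As $\eta\to0$, their curves converge uniformly to those of the given structure.
\end{remark}

\begin{remark}[Flat premiums can be detected]
Theorem~\ref{thm:main} concerns the model, and particular distributions of the data can reveal more. Suppose there are no regressors and some history has two or more periods at each of $j$ and $j'$. Let $y_1,y_2$ be outcomes at $j$. Let $\tilde y_1,\tilde y_2$ be outcomes at $j'$, shifted by the identified constant $\int_0^1(\gamma_j-\gamma_{j'})\,du$. If $F$ and $\tilde F$ are their distribution functions given $\alpha$, the energy identity \citep{szekely} gives
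\[
\E\{2|y_1-\tilde y_1|-|y_1-y_2|-|\tilde y_1-\tilde y_2|\}=2\,\E\int\{F(y)-\tilde F(y)\}^2dy.
\]
This vanishes if and only if $\gamma_j-\gamma_{j'}$ is constant. When matches of at least two periods connect all firms, the observables therefore decide whether all premiums are flat, although they need not determine the shape of a premium that is not.
\end{remark}

The theorem does not characterise nonlinear functionals. Its converse does not cover regressors with infinite support, nor regressors that vary within a match when the model has no time effects.

\section{Estimation and inference on sparse networks}\label{sec:inference}

We now replace A2 by a single finite network. The worker curves $\alpha_i$ are deterministic, A1 holds, and workers are independent. The number of firms may grow with the sample, and every firm may have a bounded number of movers.

\subsection{A lower bound for every network}

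The next result shows that no pattern of mobility makes effects at a single quantile estimable.

\begin{theorem}\label{thm:lower}
Fix $\tau\in(0,1)$ and $T\ge2$. There is $c>0$, depending only on $\tau$ and $T$, with the following property. Take any network with $J\ge2$ in which each worker is observed for at most $T$ periods. Let $\psi$ be a difference $\gamma_j(\tau)-\gamma_{j'}(\tau)$ with $j\ne j'$, or the variance of $\gamma_j(\tau)$ across the $J$ firms, or the slope at $\tau$ of a binary regressor. For every estimator $\widehat\psi$ there are parameters satisfying A1 under which
\[
\Pp(|\widehat\psi-\psi|\ge c)\ge\tfrac12 .
\]
The outcome distributions can be taken from a finite list that depends only on $\tau$ and $T$, each with a smooth positive density on a compact interval.
\end{theorem}

The proof gives no useful numerical value for $c$. Smoothness of the firm curves limits the ambiguity: by Corollary~\ref{cor:firms}, two observationally equivalent pay gaps have the same $L^2$ projection on the polynomials of degree less than $\kappa(j,j')$.

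\subsection{Unbiased estimation of the identified functionals}

Fix a polynomial $\omega(u)=\sum_{k\le r}\omega_ku^k$ and a set of matches longer than $r$. With $y_{e(1)}\le\cdots\le y_{e(m_e)}$ the ordered outcomes of match $e$, put
\begin{equation}\label{eq:Y}
Y_e=\sum_{k=0}^r\frac{\omega_k}{m_e}\sum_{t=1}^{m_e}\binom{t-1}{k}\binom{m_e-1}{k}^{-1}y_{e(t)} .
\end{equation}
This is the estimator of $\int Q_e\omega$ in \citet{landwehr}. If match $e$ belongs to worker $i$, then
\begin{equation}\label{eq:linear}
\E Y_e=\int\alpha_i\omega+\int\gamma_{j_e}\omega+x_e'\int\beta\omega=z_e'\vartheta ,
\end{equation}
where $z_e$ stacks the worker indicators and $d_e$, and $\vartheta$ collects the integrated curves. For $\omega(u)=2u-1$, $Y_e$ is half the mean absolute difference between outcomes within the match.

Let $Z$ have rows $z_e'$, and put $M=I-Z(Z'Z)^+Z'$. Let the vector $c$ and the rows of the symmetric matrix $A$ lie in the row space of $Z$. Following \citet{kss}, define
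\[
a=Z(Z'Z)^+c,\qquad B=Z(Z'Z)^+A(Z'Z)^+Z',\qquad \widehat\sigma_e^2=Y_e(MY)_e/M_{ee}.
\]

\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*,start=3]
\item \textbf{Leverage and moments.} For fixed $c_0,C_0>0$ and all retained matches, $M_{ee}\ge c_0$, $\Var(Y_e)\ge c_0$ and $\E Y_e^4\le C_0$.
\end{enumerate}

This is the condition of \citet{kss}, applied to $Y_e$. It allows bounded degrees. It requires dropping matches whose removal would disconnect the network, such as a worker's only long match.

\begin{theorem}\label{thm:estimation}
Under A1, $a'Y$ is unbiased for $c'\vartheta$ on every network. Suppose also that A3 holds. If $\max_ea_e^2/\norm a^2\to0$, then
\[
\frac{a'Y-c'\vartheta}{(\sum_ea_e^2\widehat\sigma_e^2)^{1/2}}\Rightarrow\mathcal N(0,1).
\]
Moreover, $Y'BY-\sum_eB_{ee}\widehat\sigma_e^2$ is unbiased for $\vartheta'A\vartheta$, with variance at most $C\{\operatorname{tr}B^2+\norm{BZ\vartheta}^2\}$, where $C$ depends only on $c_0$ and $C_0$.
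\end{theorem}

Taking $\omega(u)=u^r$, using all matches longer than $r$, and summing over $r$ gives an unbiased estimator of every functional in Theorem~\ref{thm:main}(c). There is no incidental parameter bias to correct. The quadratic part gives, for example, the variance of firm effects on wage dispersion without limited mobility bias. For a difference between two firms in the model without regressors, $\norm a^2$ is their effective resistance in the network of retained matches, so precision depends on that network as in \citet{jw}.

\subsection{Computation}

One sorts the outcomes within each match, forms \eqref{eq:Y}, and passes the result to any routine for linear two-way fixed effects. No bandwidth or density estimate is needed. Independence within a match is a substantive assumption here, because serial dependence changes the mean of $Y_e$ when $r\ge1$.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

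\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Clearly (a) implies (b), and \eqref{eq:moment} shows that (c) implies (a). We assume that (c) fails and construct two regular structures with the same observables and different targets.

\subsection{A direction and a family of bumps}

There are $r\ge0$ and $\xi\perp\V_r$ such that $\nu=\xi'w$ does not have a polynomial density of degree less than $r$. Otherwise, taking $r$ with $\V_r=\{0\}$ would give $w(du)=\sum_kc_ku^k\,du$. Then $\xi'c_r=0$ for all $r$ and all $\xi\perp\V_r$, which is (c).

If $r=0$, then $\xi'd_e$ is constant within each history. Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi\,d\nu\ne0$. The structure with $\theta=0$ and $\alpha(u)=u$ has the same quantile functions as the one with $\theta=\xi\chi$ and $\alpha(u)=u-\xi'd_e\chi(u)$, and the targets differ. From now on $r\ge1$.

The $r$th distributional derivative of $\nu$ is not zero, so $\int\zeta^{(r)}d\nu\ne0$ for some $\zeta\in C_c^\infty(0,1)$. Difference quotients of $\zeta'$ converge uniformly. Hence, for small $s>0$,
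\begin{equation}\label{eq:difference}
\sum_{i=1}^{r}(-1)^{i-1}\binom{r-1}{i-1}\int\zeta'(u-(i-1)s)\,\nu(du)\ne0 .
\end{equation}
Fix $0<\delta<s/2$. By a partition of unity, \eqref{eq:difference} also holds for a function of the form $\zeta=\chi(\cdot-z_1)$ with $\chi\in C_c^\infty(0,\delta)$. Put $z_i=z_1+(i-1)s$. Since $s$ is small, we may assume that $0<z_1$ and $z_r+2\delta<1$.

The first $r-1$ power sums of $(z_1,\ldots,z_r)$ have linearly independent gradients, and the vector of signed binomial coefficients in \eqref{eq:difference} is orthogonal to them. The implicit function theorem gives a smooth curve $z(\epsilon)$ through $z(0)=z$ with this tangent vector, along which
\begin{equation}\label{eq:powersums}
\sum_{i=1}^r z_i(\epsilon)^k\quad\text{is constant for }0\le k\le r-1 .
\end{equation}
By \eqref{eq:difference},
\begin{equation}\label{eq:moves}
\frac{d}{d\epsilon}\sum_{i=1}^r\int\chi(u-z_i(\epsilon))\,\nu(du)\Big|_{\epsilon=0}\ne0 .
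\end{equation}
Both properties survive if $\chi$ is multiplied by a positive constant.

In each history, choose a longest match $e_0$ and put $c_e=\xi'(d_e-d_{e_0})$. Since $\xi\perp\V_r$,
\begin{equation}\label{eq:short}
c_e\ne0\quad\Longrightarrow\quad m_e\le r .
\end{equation}
Let $\mathcal C$ be the finite set of non-zero values of $c_e$ over all histories. Put $q=1+\#\mathcal C$, and let $D$ be the largest total length of a history.

\subsection{Strings, blocks, and arrangements}\label{ssec:strings}

A \emph{letter} is a point of $\Cc^q$, and a \emph{string} is a finite sequence of letters. Let $\varphi(y,z)$ be the vector of all monomials of degree at most $D$ in two letters that contain at least one coordinate of $y$. Thus $\varphi(0,z)=0$. For a string $x=(x_1,\ldots,x_n)$, define
\[
\Gamma(x)=\sum_{l=1}^{n-1}\varphi(x_l,x_{l+1}).
\]
Each coordinate of $\Gamma$ has the degree of its monomial.

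A \emph{block} $B=(B^1,\ldots,B^J)$ consists of $J$ strings of length at least two that share their first letter and their last letter. Its \emph{shape} is the vector of their lengths. A \emph{word} is a finite list of blocks. Blocks are \emph{generic} if the coordinates of their letters, with each shared end letter counted once, are algebraically independent over $\mathbb Q$.

An \emph{$L$-arrangement} of a word is obtained by inserting $L$ arbitrary \emph{free} letters before, between or after its blocks. The result is a tuple $g=(g^1,\ldots,g^J)$, where $g^j$ consists of the free letters and the $j$th string of each block, in order. There are finitely many placements of the free letters. A free letter occurs in every $g^j$, at positions that may differ across $j$.

The following result is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:algebra}
Given $J$, $q$ and $D$, for every sufficiently large $\ell$ there are an integer $L$ and a list of shapes, with middle shape $\ell\one$, that have the following property. Fix generic blocks of all these shapes except the middle one, and complete the word with any block $B$ of the middle shape. Fix $j_0\le J$ and integers $m_1,\ldots,m_J\ge0$ with sum at most $D$. Consider the polynomials that have degree at most $m_j$ in $g^j$ for each $j$ and vanish on all $L$-arrangements. This set depends on $B$ only through the coordinates of degree at most $m_j$ of $\Gamma(B^j)-\Gamma(B^{j_0})$, for $j\ne j_0$.
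\end{proposition}

Fix such an $\ell\ge3r+2$, together with $L$ and the shapes.

\subsection{From arrangements to additive quantile functions}

Write a real letter as $(u,\lambda)$, with \emph{level} $u\in\R$ and \emph{label} $\lambda\in\R^{\mathcal C}$. Choose $\eta$ with $0<\eta<z_1$ and $z_r+2\delta<1-\eta$. The \emph{reference string} has length $\ell$, zero labels and increasing levels
\[
\eta;\qquad z_i(\epsilon),\ z_i(\epsilon)+\delta,\ z_i(\epsilon)+2\delta\quad(i=1,\ldots,r);\qquad\text{then fixed levels ending at }1-\eta .
\]
For the moment, let all strings of the middle block equal the reference string at $\epsilon=0$. Give the other blocks zero labels and increasing levels. Their level ranges are to be disjoint closed intervals in the order of the word, lying in $(0,\eta)$ before the middle block and in $(1-\eta,1)$ after it. For each placement, choose free letters with zero labels so that the levels in every string increase strictly inside $(0,1)$. Let $a>0$ be smaller than every gap between consecutive levels in these finitely many strings, counting $0$ and $1$ as levels.

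Let $K$ be a smooth nondecreasing function on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $G(v)=av+(\delta-a)K(v)$, a diffeomorphism from $[0,1]$ onto $[0,\delta]$. Scale $\chi$ down so that $G^{-1}+c\chi$ has a positive derivative for each $c\in\mathcal C$. Define $\chi_c\in C_c^\infty(0,1)$ by
\begin{equation}\label{eq:label}
(G+\chi_c)^{-1}=G^{-1}+c\chi .
\end{equation}

A real string $x=((u_l,\lambda_l))_{l\le n}$ defines a function $F_x$ on $[0,n+1]$. Set $u_0=0$, $u_{n+1}=1$ and $\lambda_{n+1}=0$. For $1\le l\le n+1$ and $0\le v\le1$, put
\begin{equation}\label{eq:cdf}
F_x(l-1+v)=u_{l-1}+av+(u_l-u_{l-1}-a)K(v)+\sum_{c\in\mathcal C}\lambda_{l,c}\chi_c(v).
\end{equation}
This function is $C^\infty$, because its derivative equals $a$ near every integer. Extend it by $0$ on the left and $1$ on the right. For each $y$, $F_x(y)$ is affine in $x$, with coefficients that depend only on $y$ and $n$.

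Call a real arrangement \emph{admissible} if $F_x'>0$ on $[0,n+1]$ for each of its strings. The arrangements chosen above are admissible. Admissibility is an open condition and generic real blocks are dense. We may therefore perturb the blocks other than the middle one so that they are generic, while every placement still has an admissible arrangement. These blocks stay fixed from now on.

For an admissible arrangement, let $Q^j$ be the inverse of $F_{g^j}$, so that $Q^j(0)=0$. Between two consecutive levels, $(Q^j)'$ depends only on the two letters concerned. It is therefore the same for all $j$ outside the level ranges of the generic blocks. Inside such a range it depends only on the block. Consequently,
\[
\gamma_j^0=Q^j-Q^1
\]
is a smooth function that depends neither on the arrangement nor on $\epsilon$. Define
\[
\theta_\epsilon(u)=(\gamma_1^0(u),\ldots,\gamma_J^0(u),0')'+\xi\sum_{i=1}^r\chi(u-z_i(\epsilon)).
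\]
By \eqref{eq:moves}, $\theta_\epsilon[w]\ne\theta_0[w]$ for all small $\epsilon\ne0$.

Now fix a history and define its middle block $B_\epsilon$. Start from $J$ copies of the reference string. For each match with $c_e\ne0$, change string $j_e$ by giving the $r$ letters of level $z_i(\epsilon)+\delta$ the unit label of $c_e$. By \eqref{eq:label}, this preserves admissibility and adds $c_e\sum_i\chi(u-z_i(\epsilon))$ to $Q^{j_e}$. Every admissible arrangement with middle block $B_\epsilon$ thus satisfies
\[
Q^{j_e}-Q^{j_{e_0}}=(d_e-d_{e_0})'\theta_\epsilon\qquad\text{for all matches }e.
\]
It describes a worker in model \eqref{eq:model} with parameter $\theta_\epsilon$ and curve $\alpha=Q^{j_{e_0}}-d_{e_0}'\theta_\epsilon$. For small $\epsilon$, each placement has a non-empty open set of real free letters that make it admissible.

\subsection{The vanishing polynomials do not depend on \texorpdfstring{$\epsilon$}{epsilon}}

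Apply Proposition~\ref{prop:algebra} with $j_0=j_{e_0}$, with $m_j=m_e$ for $j=j_e$, and with $m_j=0$ for firms outside the history. The difference $\Gamma(B_\epsilon^j)-\Gamma(B_\epsilon^{j_0})$ is zero unless $j=j_e$ with $c_e\ne0$. In that case $m_j\le r$, by \eqref{eq:short}.

Consider a monomial of degree at most $r$. If it contains no label coordinate, it contributes equally to the two strings. Otherwise it contributes only at the pairs of consecutive letters that include a labelled letter, and it has degree at most $r-1$ in their levels. Those levels are $z_i(\epsilon)$ plus constants. The contribution is therefore $\sum_i\pi(z_i(\epsilon))$ for a polynomial $\pi$ of degree at most $r-1$, which is constant by \eqref{eq:powersums}.

So the polynomials of these degrees that vanish on all $L$-arrangements are the same for all $\epsilon$. For small $\epsilon$ they are also exactly those that vanish on the admissible arrangements, because a polynomial in the free letters that vanishes on a non-empty real open set is zero.

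\subsection{Matching the observables}

Let $\mathbf m(g)$ be the vector of all monomials of degree at most $m_j$ in $g^j$ for each $j$. We have shown that the affine hull of $\{\mathbf m(g):g\text{ admissible with middle block }B_\epsilon\}$ does not depend on $\epsilon$, for small $\epsilon$.

Choose admissible $g_0,\ldots,g_N$ at $\epsilon=0$ whose images form an affine basis of this hull. Let $g_k(\epsilon)$ be $g_k$ with $B_0$ replaced by $B_\epsilon$. For small $\epsilon$ these are admissible, and their images lie in the same hull and are still an affine basis. Barycentric coordinates vary continuously with the basis, so
\begin{equation}\label{eq:mix}
\frac1{N+1}\sum_{k=0}^N\mathbf m(g_k)=\sum_{k=0}^Np_k\,\mathbf m(g_k(\epsilon)),\qquad p_k>0,\quad\sum_kp_k=1 .
\end{equation}

Given the arrangement, the joint distribution function of a worker's outcomes is $\prod_e\prod_{t\le m_e}F_{g^{j_e}}(y_{et})$. By \eqref{eq:cdf}, this is a linear function of $\mathbf m(g)$ whose coefficients do not depend on $\epsilon$. The two mixtures in \eqref{eq:mix} therefore give the same law of the outcomes. Use them as $\Pi_h$ under $\theta_0$ and under $\theta_\epsilon$. Since $\mathcal H$ is finite, one $\epsilon\ne0$ serves all histories. The two structures are regular, have the same observables, and have different targets. This proves Theorem~\ref{thm:main}. \qed

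\section{Auxiliary results}\label{app:aux}

This appendix proves Proposition~\ref{prop:algebra}, in the notation of Appendix~\ref{ssec:strings}. Define the \emph{charge} of a tuple $g$ as $(\Gamma(g^j)-\Gamma(g^1))_{j\ge2}$. In an arrangement, two consecutive letters that are not in the same block are common to all strings. The charge of an arrangement is therefore the sum of the charges of its blocks. We show that, for a suitable word and away from the ends of the strings, a polynomial of degree at most $D$ detects no other restriction on arrangements.

\subsection{Reservoirs}

Let $v(y,t,z)$ be the vector of all monomials of degrees $1,\ldots,D$ in three letters, with values in a space $\mathbb M$. Every $\mu\in\mathbb M$ is a sum of $n_0=2\dim\mathbb M$ values of $v$. To see this, note that no non-zero combination of the coordinates of $v$ is constant, so the partial derivatives of $v$ at all points span $\mathbb M$. The map that sends $\dim\mathbb M$ triples to the sum of their values thus has a surjective differential somewhere, and its image is Zariski dense. By Chevalley's theorem, the image of a complex polynomial map is constructible \citep[Theorem~3.16]{harris}. So this image contains a non-empty Zariski open set $O$, and $O$ meets $\mu-O$.

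A \emph{reservoir} is an interval $I$ of $\rho=4n_0+9$ interior positions of a string. To \emph{fill} it is to write on it $n_0+2$ triples of letters, separated and flanked by zero letters. The \emph{content} $\mu$ is the sum of $v$ over these triples. Every content can be attained, even with two of the triples prescribed. If $x^0$ is the string with zeros on $I$, the filled string has
\[
\Gamma=\Gamma(x^0)+\Ll\mu,\qquad\text{where}\quad \Ll v(y,t,z)=\varphi(y,t)+\varphi(t,z)+\varphi(z,0).
\]
The linear map $\Ll$ preserves degrees. It is onto, because $\Ll\{v(y,z,0)-v(z,0,0)\}=\varphi(y,z)$. Fix a right inverse $\Ll^-$ that preserves degrees.

For a polynomial $f$ of degree at most $d\le D$ in the string, let $f_I$ be its average over all orders of the triples. A polynomial that is symmetric in several vector arguments is a polynomial in their power sums, with degrees preserved \citep[Section~II.3]{weyl}. Hence $f_I$ is a polynomial in $\mu$ and the letters outside $I$. It has degree at most $d$ when each coordinate of $\mu$ is given the degree of its monomial.

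Put $R=(D+1)(\rho+4)+1$. Any $R-2$ consecutive interior positions contain $D+1$ disjoint, pairwise non-adjacent intervals, each consisting of three positions followed by a reservoir. Call these reservoirs $I_0,\ldots,I_D$.

\begin{lemma}[Two reductions]\label{lem:reduce}
Let $\mathcal Y$ be the set of strings with a given length, a given value of $\Gamma$, and given letters at certain frozen positions, including the two ends. Choose $I_0,\ldots,I_D$ as above within $R-2$ consecutive unfrozen positions. A polynomial $f$ of degree at most $D$ vanishes on $\mathcal Y$ if either of the following holds.
\begin{enumerate}[label=(\roman*)]
\item For some fixed triple, $f$ vanishes at every string of $\mathcal Y$ in which this triple immediately precedes some $I_k$.
\item For every $k$, $f_{I_k}$ vanishes at every string of $\mathcal Y$ in which $I_k$ is filled.
\end{enumerate}
\end{lemma}

\begin{proof}
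Take $x\in\mathcal Y$. For each $k$, obtain $x+\Delta_k\in\mathcal Y$ by writing the triple before $I_k$ in case (i), and then, in both cases, filling $I_k$ so that $\Gamma$ has its original value. The modified intervals are not adjacent, so $x+\sum_{k\in S}\Delta_k\in\mathcal Y$ for every $S\subseteq\{0,\ldots,D\}$. Differences of $f$ of order $D+1$ vanish, which gives
\[
f(x)=-\sum_{S\ne\emptyset}(-1)^{\#S}f\Bigl(x+\sum_{k\in S}\Delta_k\Bigr).
\]
In case (i) every term is zero. In case (ii) every term becomes zero after averaging over the orders of the triples, independently in each reservoir.
\end{proof}

The lemma can be applied repeatedly, to several strings or to disjoint parts of one string, by freezing the parts already treated.

\subsection{Exchanges}

An \emph{exchange} swaps the letters at two non-adjacent positions whose left neighbours are equal and whose right neighbours are equal. It preserves $\Gamma$.

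\begin{lemma}[Invariance under exchanges]\label{lem:exchange}
In the setting of Lemma~\ref{lem:reduce}, suppose that $f$ has degree at most $D$ and is unchanged on $\mathcal Y$ by all exchanges of unfrozen positions. Then $f$ is constant on $\mathcal Y$.
\end{lemma}

\begin{proof}
We show that each $f_{I_k}$ is constant on the strings of $\mathcal Y$ in which $I_k$ is filled. The constants agree, as one sees by filling two reservoirs and averaging over both. Lemma~\ref{lem:reduce}(ii), applied to $f$ minus this constant, then finishes the proof. Write $I=I_k$.

Take an unfrozen position outside $I$, with neighbours $y$ and $z$. Realise the content $\mu$ with one triple equal to $(y,0,z)$, and exchange the middle letter of that triple with the chosen position. This can be done for every order of the triples, so it leaves the value of $f_I$ unchanged. Repeating the step, we may assume that all unfrozen letters outside $I$ are zero.

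Now $f_I$ is a polynomial in $\mu$ on a translate of $\ker\Ll$. Any $\mu$ can be realised with two prescribed triples, so $f_I$ is invariant under the translation of $\mu$ caused by any exchange between two triples. A polynomial invariant under some translations is invariant under their linear span, which we call $\mathcal K$. Modulo $\mathcal K$,
\begin{align*}
v(y,t,z)+v(0,t,0)&\equiv v(0,t,z)+v(y,t,0),\\
v(0,t,z)+v(t,0,0)&\equiv v(0,t,0)+v(t,z,0),\\
v(0,t,0)&\equiv v(t,0,0).
\end{align*}
The first relation exchanges two first letters. The second exchanges a last letter with a middle letter. The third exchanges a middle letter with the first letter of $(0,0,0)$.

The vector $v(y,z,0)-v(0,z,0)$ vanishes at $y=0$, so it equals $W\varphi(y,z)$ for a linear map $W$. The three relations give
\[
v(y,t,z)\equiv v(y,t,0)+v(t,z,0)-v(t,0,0)\equiv W\{\varphi(y,t)+\varphi(t,z)+\varphi(z,0)\}.
\]
Hence $\mu\equiv W\Ll\mu$ for every $\mu\in\mathbb M$, so $\ker\Ll\subseteq\mathcal K$ and $f_I$ is constant.
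\end{proof}

\subsection{Polynomials that vanish on all arrangements}

Fix $\ell\ge\max(\rho+2,2D+2)$. All shapes below lie in $\{\ell,\ldots,2\ell\}^J$. A list $U$ of shapes is \emph{balanced} if its sum is a multiple of $\one$, written $|U|\one$. Call a word \emph{$U$-rich} if it meets two conditions. Its shapes form one or more copies of $U$, with at most two extra shapes at each end and between consecutive copies. The blocks in the copies are generic.

For a tuple $g^\circ$, let $X_b(g^\circ)$ be the set of tuples with the same lengths, the same charge, and the same first and last $b$ letters in every string.

\begin{lemma}[Extension from arrangements]\label{lem:extension}
For $d=0,\ldots,D$ there are a balanced list $U_d$ and positive integers $b_d$ and $L_d$ with the following property. Let $L\ge L_d$, and let a polynomial $P$ of degree at most $d$ vanish on all $L$-arrangements of a $U_d$-rich word. Then $P$ vanishes on $X_{b_d}(g^\circ)$ for every such arrangement $g^\circ$.
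\end{lemma}

\begin{proof}
For $d=0$, take $U_0=(\ell\one)$ and $b_0=L_0=1$. Let $d\ge1$, assume the claim for $d-1$, and write $b=b_{d-1}$. The proof has five steps.

\textbf{1. Construction of $U_d$.}
Let $V$ consist of $2b$ copies of $U_{d-1}$. For $k=0,\ldots,D$, a \emph{station} of kind $k$ is the balanced list
\[
V,\quad(\ell+2k)\one,\quad(\ell+2k)\one,\quad V.
\]
Its \emph{cut} is the point between the two central shapes. Let $N_*$ be the number of monomials of degree at most $D$ in $2bqJ+(J-1)\dim\Gamma$ variables.

Form $U_d$ from a sequence of stations, with one shape from $\{\ell,\ell+1\}^J$ between consecutive stations. Such shapes can steer the running sum of the shapes to any integer vector modulo $\one$. We can therefore make $U_d$ balanced and arrange the following. For every $o\in\{0,\ldots,R\}^J$ and every $k$, at least $N_*$ stations of kind $k$ have \emph{offset} $o$. This means that the shapes before the cut sum to $o+s\one$ for an integer $s$, which necessarily lies in $[-R,|U_d|]$. Set
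\[
C=|U_d|+L_{d-1}+2b+2R+1,\qquad b_d=2C+4\ell,\qquad L_d=4b_d .
\]

Fix the word, $L$, $P$ and $g^\circ$, and write $X=X_b(g^\circ)$. Take a copy of $U_d$ in the word, and let $\Lambda$ be the sum of the shapes before it. For an integer $n$ with $C\le n\le L-C$, call $\Lambda+n\one+\{0,\ldots,R\}^J$ a \emph{box}. Its elements $\mathbf l=(l_1,\ldots,l_J)$ specify one position in each string. Let $X(\mathbf l)$ be the set of $g\in X$ in which the triple of letters centred at $l_j$ is the same for all $j$. Steps 2 and 3 prove the following claim.
\begin{equation}\label{eq:replace}
\begin{gathered}
\text{If $\mathbf l$ lies in a box and $g\in X(\mathbf l)$, then $P(g)$ is unchanged when}\\
\text{the centre letter is replaced in all strings by any other letter.}
\end{gathered}
\end{equation}

\textbf{2. Use of the induction hypothesis.}
Fix $\mathbf l=\Lambda+n\one+o$ and a coordinate $i\le q$, and put $\dot P=\sum_j\partial P/\partial g^j_{l_j,i}$. Replacing the centre letter keeps $g$ in $X(\mathbf l)$. For \eqref{eq:replace} it is therefore enough to show that $\dot P=0$ on $X(\mathbf l)$. The polynomial $\dot P$ has degree at most $d-1$ and vanishes on every arrangement with a free letter at $\mathbf l$.

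Take a station of offset $o$ in the chosen copy. Its cut divides the word into two $U_{d-1}$-rich words, each with more than $2b$ blocks. Put $n-s-1$ free letters in the left word, one at the cut, and the rest in the right word. The letter at the cut then occupies $\mathbf l$, and each side has at least $L_{d-1}+2b$ free letters.

Choose an arrangement of the left word that begins with the same $b$ items, blocks or free letters, as $g^\circ$, and ends with $b$ consecutive blocks. Choose an arrangement of the right word symmetrically. Apply the induction hypothesis to $\dot P$ as a function of the left part, for each centre letter and each arrangement of the right word. Then apply it to $\dot P$ as a function of the right part.

To state the result, call the $b$ positions on each side of $l_j$, in all strings, the \emph{window}. Let $\Psi(g)$ consist of the letters in the window and the charge of the part of $g$ to the left of $\mathbf l$. The station determines a value $\Psi_\sigma$, which records the letters of the blocks around its cut and the charge of its left word. On $X(\mathbf l)$, the left and right charges add up to the fixed total charge. We have thus shown that
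\begin{equation}\label{eq:fibres}
\dot P(g)=0\quad\text{whenever }g\in X(\mathbf l)\text{ and }\Psi(g)=\Psi_\sigma\text{ for a station $\sigma$ of offset $o$ in the copy.}
\end{equation}

\textbf{3. Removal of the condition on $\Psi$.}
On $X(\mathbf l)$, $\Psi$ takes values in the linear space $\mathcal E$ in which each of the two neighbours of the centre is common to all strings. By the choice of $C$, every string has at least $R$ positions between the window and its first $b$ letters, and likewise on the right. By Lemma~\ref{lem:reduce}(ii), it suffices to show that $\dot P$ vanishes after averaging over one filled reservoir on each side of the window in each string $j\ge2$.

Fix $g\in X(\mathbf l)$ with such filled reservoirs. Given $\Psi\in\mathcal E$, write its letters in the window. Then adjust the contents of the reservoirs, by means of $\Ll^-$, so that the left charge is that of $\Psi$ and the total charge is unchanged. Let $\pi(\Psi)$ be the resulting average of $\dot P$. A content coordinate of degree $k$ is a polynomial of degree at most $k$ in $\Psi$, so $\pi$ is a polynomial of degree at most $D$ on $\mathcal E$. We need $\pi(\Psi(g))=0$, and we show that $\pi$ is identically zero. By \eqref{eq:fibres}, it vanishes at every $\Psi_\sigma$.

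Fix a kind $k$, and take $N_*$ stations of this kind with offset $o$. They have the same pattern of shapes in the window. Their $\Psi_\sigma$ therefore lie in one subspace $\mathcal E_k\subseteq\mathcal E$, defined by equating the occurrences of each shared end letter.

Subtract from each $\Psi_\sigma$ the charge of the blocks before the copy, a common translation within $\mathcal E_k$. The points are then polynomials with rational coefficients in the letters of the copy. As those letters vary, the points take all values in $\mathcal E_k^{N_*}$. Indeed, the windows of different stations involve different blocks. Also, the first block of each station lies outside its window and has room for a reservoir in each string, so the left charges can be set at will, from left to right.

Consider the matrix that evaluates the monomials of degree at most $D$ on $\mathcal E_k$ at these points. By the surjectivity just shown, one of its minors of full column size is a non-zero rational polynomial in the letters. It does not vanish at generic letters. Hence $\pi=0$ on $\mathcal E_k$.

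Let $A_k$ be the set of window positions, other than the neighbours of the centre, that hold an end letter of a block in a station of kind $k$. Every point of $\mathcal E$ with zeros on $A_k$ lies in $\mathcal E_k$. So each monomial of $\pi$ contains a variable from $A_k$, for every $k$.

The sets $A_0,\ldots,A_D$ are disjoint. In a given string and on a given side, the elements of $A_k$ lie at distances $2k+m$ and $2k+m+1$ from the centre. Here $m$ ranges over a set that does not depend on $k$ and whose elements are at least $\ell\ge2D+2$ apart. A monomial of degree at most $D$ cannot meet $D+1$ disjoint sets of variables. Thus $\pi=0$, which proves \eqref{eq:replace}.

\textbf{4. Exchanges within one string.}
Fix $j$, let $n_j$ be the length of string $j$, and take $b_d<l<l'\le n_j-b_d$. Suppose that $l'-l\ge2$ and that $g\in X$ has the triples $(y,t,z)$ and $(y,t',z)$ centred at these positions. We show that the exchange leaves $P(g)$ unchanged.

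As the copy varies, $\Lambda_j$ starts at most at $4\ell$, increases in steps of at most $|U_d|+4\ell$, and ends at least at $n_j-L-|U_d|-4\ell$. Since $L-2C\ge|U_d|+4\ell$, the intervals $[\Lambda_j+C,\Lambda_j+L-C]$ cover $[b_d,n_j-b_d]$. So some box has $j$th side $\{l,\ldots,l+R\}$.

Suppose first that $l'-l\le R$. The change in $P$ is a polynomial of degree at most $D$. By Lemma~\ref{lem:reduce}(i), applied to each other string in turn, we may assume that every other string contains $(y,t,z)$ within its side of the box. Use \eqref{eq:replace} to change $t$ to $t'$ at $l$ and in those triples. Use it again to change $t'$ to $t$ at $l'$ and in the same triples. The other strings are restored, and the exchange has been made.

If $l'-l>R$, argue by induction on the distance. Freeze the two triples. There are at least $R-2$ positions between them, so by Lemma~\ref{lem:reduce}(i) we may assume that $(y,t,z)$ is also centred at some intermediate $l''$. Exchanging $l''$ with $l'$, and then $l$ with $l''$, performs the required exchange.

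\textbf{5. Conclusion.}
Restrict $P$ to $X_{b_d}(g^\circ)\subseteq X$. On this set, $\Gamma(g^1)$ determines every $\Gamma(g^j)$. By Step~4 and Lemma~\ref{lem:exchange}, applied to one string at a time, $P$ is a function of $\Gamma(g^1)$ alone.

Take $\mathbf l$ in a box with $n=\lfloor L/2\rfloor$. Each $l_j$ is more than $b_d+R$ positions from both ends of its string. By filling reservoirs, every value of $\Gamma(g^1)$ is attained in $X_{b_d}(g^\circ)$ with any triple $(0,0,z)$ centred at $\mathbf l$. Replacing the centre by $y$ adds $\varphi(y,z)$ to $\Gamma(g^1)$ and, by \eqref{eq:replace}, does not change $P$. The coordinates of $\varphi$ are among those of $v$, so every vector is a finite sum of values of $\varphi$. Hence $P$ is constant on $X_{b_d}(g^\circ)$, and its value is $P(g^\circ)=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:algebra}}

Take $L=L_D$. Let the shapes be $b_D$ copies of $U_D$, then $\ell\one$, then $b_D$ more copies. The word is $U_D$-rich for every middle block. Let $B$ and $\widetilde B$ be middle blocks that agree in the stated coordinates. Let $P$ have the stated degrees and vanish on all arrangements with $B$.

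Take an arrangement $\widetilde g$ with $\widetilde B$, and let $g^\circ$ be the same arrangement with $B$. They have the same first and last $b_D$ letters. By Lemma~\ref{lem:extension}, $P$ vanishes on all tuples with these end letters for which each difference $\Gamma(g^j)-\Gamma(g^{j_0})$ has its value at $g^\circ$.

We change these prescribed differences to their values at $\widetilde g$, one $j\ne j_0$ at a time. Fix the other strings and regard $P$ as a polynomial $f$ of degree at most $m_j$ in string $j$. It vanishes on the strings with the given end letters and $\Gamma=c$. We must show that it vanishes when $\Gamma=\widetilde c$, where $c-\widetilde c$ has non-zero coordinates only in degrees above $m_j$.

Take a string with $\Gamma=\widetilde c$ and a filled reservoir $I$. Adding $\Ll^-(c-\widetilde c)$ to its content gives $\Gamma=c$. This does not change $f_I$, which involves only content coordinates of degree at most $m_j$. So $f_I=0$, and Lemma~\ref{lem:reduce}(ii) shows that $f$ vanishes when $\Gamma=\widetilde c$.

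After all $j$ have been treated, we obtain $P(\widetilde g)=0$. Interchanging $B$ and $\widetilde B$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Apply Theorem~\ref{thm:main} with two firms, no regressors, and all histories of total length at most $T$. It gives two regular structures with the same observables and different values of $\gamma_1(\tau)-\gamma_2(\tau)$. Adding the same constant to $\gamma_1$ in both preserves the equality of observables. We may thus assume that the two values are $0$ and $\Delta\ne0$, where $\Delta$ depends only on $\tau$ and $T$.

For the first two targets, divide the firms into groups of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$, separating $j$ from $j'$ in the first case. Give the groups the curves $\gamma_1$ and $\gamma_2$, and set $\beta=0$. For the third target, group the matches by the binary regressor. Give it the slope $\gamma_1-\gamma_2$, give every firm the curve $\gamma_2$, and set the other slopes to zero.

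A worker with $m$ periods in the first group and $m'$ in the second now behaves like a worker with the two-firm history $(m,m')$. Draw the worker curves independently from the corresponding laws $\Pi_h$. The whole data set has the same law under both structures. The targets differ by at least $2c$, where $c=\min(|\Delta|/2,\Delta^2/9)$. For the variance, this holds because the product of the two group shares is at least $2/9$.

The events that $\widehat\psi$ is at distance less than $c$ from each of the two targets are disjoint, so one has probability at most $1/2$. The same bound then holds conditionally on some realisation of the worker curves under the corresponding structure. That realisation gives the required parameters. \qed

\section{Proof of Theorem~\ref{thm:estimation}}\label{app:estimation}

The $t$th smallest of $m$ outcomes is the maximum of $\binom{t-1}{k}$ of the subsets of size $k+1$, and $(k+1)\binom{m}{k+1}=m\binom{m-1}{k}$. The coefficient of $\omega_k$ in \eqref{eq:Y} is therefore the average maximum over such subsets, divided by $k+1$. Its mean is $\int Q_e(u)u^k\,du$. This proves \eqref{eq:linear}, and $\E a'Y=c'\vartheta$ follows because $Z'a=c$.

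The rest is the argument of \citet{kss}. Write $Y=\mu+\varepsilon$ with $\mu=Z\vartheta$, and put $\sigma_e^2=\Var(Y_e)$. The $\varepsilon_e$ are independent and centred. By A3, $\mu_e$ and $\E\varepsilon_e^4$ are bounded, so $\Var(\varepsilon'H\varepsilon)\le C\operatorname{tr}(H'H)$ for every matrix $H$.

For weights $b_e$, let $W=\operatorname{diag}(b_e/M_{ee})$. Since $M\mu=0$, we have $\sum_eb_e\widehat\sigma_e^2=\mu'WM\varepsilon+\varepsilon'WM\varepsilon$. As $M$ is an orthogonal projection,
\begin{equation}\label{eq:sigma}
\E\sum_eb_e\widehat\sigma_e^2=\sum_eb_e\sigma_e^2,\qquad
\Var\Bigl(\sum_eb_e\widehat\sigma_e^2\Bigr)\le C\sum_eb_e^2 .
\end{equation}

If $\max_ea_e^2/\norm a^2\to0$, then $\sum_ea_e^4/\norm a^4\to0$. This is Lyapunov's condition for $a'\varepsilon$. With $b_e=a_e^2$ in \eqref{eq:sigma}, it also shows that $\sum_ea_e^2\widehat\sigma_e^2/\sum_ea_e^2\sigma_e^2\to1$ in probability. Slutsky's theorem gives the normal limit.

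Finally, $\E Y'BY=\vartheta'A\vartheta+\sum_eB_{ee}\sigma_e^2$ and $\Var(Y'BY)\le C\{\operatorname{tr}B^2+\norm{B\mu}^2\}$. Apply \eqref{eq:sigma} with $b_e=B_{ee}$ and use $\sum_eB_{ee}^2\le\operatorname{tr}B^2$. \qed

\begin{thebibliography}{99}

\bibitem[Abowd et~al.(2002)]{ack}
\textsc{Abowd, J.~M., R.~H. Creecy, and F.~Kramarz} (2002): ``Computing Person and Firm Effects Using Linked Longitudinal Employer-Employee Data,'' LEHD Technical Paper 2002-06, U.S. Census Bureau.

\bibitem[Abowd et~al.(1999)]{akm}
\textsc{Abowd, J.~M., F.~Kramarz, and D.~N. Margolis} (1999): ``High Wage Workers and High Wage Firms,'' \emph{Econometrica}, 67, 251--333.

\bibitem[Andrews et~al.(2008)]{andrews}
\textsc{Andrews, M.~J., L.~Gill, T.~Schank, and R.~Upward} (2008): ``High Wage Workers and Low Wage Firms: Negative Assortative Matching or Limited Mobility Bias?'' \emph{Journal of the Royal Statistical Society, Series A}, 171, 673--697.

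\bibitem[Arellano and Bonhomme(2016)]{ab}
\textsc{Arellano, M. and S.~Bonhomme} (2016): ``Nonlinear Panel Data Estimation via Quantile Regressions,'' \emph{Econometrics Journal}, 19, C61--C94.

\bibitem[Arellano et~al.(2026)]{ahw}
\textsc{Arellano, M., A.~Higgins, and M.~Weidner} (2026): ``Quantile Methods in Large Panels with Fixed Effects,'' arXiv:2610.38665.

\bibitem[Bonhomme(2012)]{bonhomme}
\textsc{Bonhomme, S.} (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

\bibitem[Bonhomme et~al.(2019)]{blm}
\textsc{Bonhomme, S., T.~Lamadon, and E.~Manresa} (2019): ``A Distributional Framework for Matched Employer Employee Data,'' \emph{Econometrica}, 87, 699--739.

\bibitem[Canay(2011)]{canay}
\textsc{Canay, I.~A.} (2011): ``A Simple Approach to Quantile Regression for Panel Data,'' \emph{Econometrics Journal}, 14, 368--386.

\bibitem[Chamberlain(2010)]{chamberlain}
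\textsc{Chamberlain, G.} (2010): ``Binary Response Models for Panel Data: Identification and Information,'' \emph{Econometrica}, 78, 159--168.

\bibitem[Chetverikov et~al.(2022)]{clt}
\textsc{Chetverikov, D., Y.~Liu, and A.~Tsyvinski} (2022): ``Weighted-Average Quantile Regression,'' arXiv:2203.03032.

\bibitem[Chiang et~al.(2026)]{cgww}
\textsc{Chiang, H.~D., A.~F. Galvao, C.-M. Wei, and W.~B. Wu} (2026): ``Two-Way Fixed-Effects Panel Quantile Regression,'' arXiv:2611.35144.

\bibitem[Chiang and Wu(2026)]{chiangwu}
\textsc{Chiang, H.~D. and W.~B. Wu} (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.

\bibitem[Harris(1992)]{harris}
\textsc{Harris, J.} (1992): \emph{Algebraic Geometry: A First Course}, New York: Springer.

\bibitem[Hosking(1990)]{hosking}
\textsc{Hosking, J. R.~M.} (1990): ``L-Moments: Analysis and Estimation of Distributions Using Linear Combinations of Order Statistics,'' \emph{Journal of the Royal Statistical Society, Series B}, 52, 105--124.

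\bibitem[Jochmans and Weidner(2019)]{jw}
\textsc{Jochmans, K. and M.~Weidner} (2019): ``Fixed-Effect Regressions on Network Data,'' \emph{Econometrica}, 87, 1543--1560.

\bibitem[Kato et~al.(2012)]{kato}
\textsc{Kato, K., A.~F. Galvao, and G.~V. Montes-Rojas} (2012): ``Asymptotics for Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of Econometrics}, 170, 76--91.

\bibitem[Khan and Tamer(2026)]{khantamer}
\textsc{Khan, S. and E.~Tamer} (2026): ``Identification in Linear Quantile Panel Models,'' arXiv:2609.10925.

\bibitem[Kline et~al.(2020)]{kss}
\textsc{Kline, P., R.~Saggio, and M.~S{\o}lvsten} (2020): ``Leave-Out Estimation of Variance Components,'' \emph{Econometrica}, 88, 1859--1898.

\bibitem[Koenker(2004)]{koenker}
\textsc{Koenker, R.} (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.

\bibitem[Landwehr et~al.(1979)]{landwehr}
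\textsc{Landwehr, J.~M., N.~C. Matalas, and J.~R. Wallis} (1979): ``Probability Weighted Moments Compared with Some Traditional Techniques in Estimating Gumbel Parameters and Quantiles,'' \emph{Water Resources Research}, 15, 1055--1064.

\bibitem[Rosen(2012)]{rosen}
\textsc{Rosen, A.~M.} (2012): ``Set Identification via Quantile Restrictions in Short Panels,'' \emph{Journal of Econometrics}, 166, 127--137.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely}
\textsc{Sz\'ekely, G.~J. and M.~L. Rizzo} (2013): ``Energy Statistics: A Class of Statistics Based on Distances,'' \emph{Journal of Statistical Planning and Inference}, 143, 1249--1272.

\bibitem[Weyl(1946)]{weyl}
\textsc{Weyl, H.} (1946): \emph{The Classical Groups}, Princeton: Princeton University Press, second ed.

\end{thebibliography}
\end{document}
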